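# CONTROL LIMIT REPLACEMENT UNDER A VARIANCE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the control limit form of an optimal replacement policy survives a bound on the steady state variance of the reward per period. The operating rewards lie in a finite set and exceed the rewards $b\ge c$ of a preventive and a corrective replacement period. Suppose that transitions and operating rewards are stochastically monotone, and let $u>w$ be the two largest operating rewards. A randomized control limit rule is shown to be optimal whenever the optimal mean is at least $(u+w)/2$. If $b>c$, this threshold is sharp. Arbitrarily close below it, there is a monotone system with $n+1$ deterioration states in which each of $2^n$ pure policies is the unique optimum for some variance bound. We also classify all fixed rational reward values. The problem is solvable in polynomial time if there is one operating reward, or if there are two and $b=c$. In every other case, deciding feasibility is NP-complete.

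## 1. Introduction

An optimal replacement policy for a Markovian deterioration system is usually described by a control limit: the system is kept until its level reaches a critical value. Derman [4] proves this for the expected cost under monotone transitions. Kolesar [10] admits operating costs which depend on the level, and shows in [11] that a bound on the failure probability only makes it necessary to randomize at the limit.

For a bound on the variance of the reward per period, Kawai and Katoh [9] solve the general unichain problem by a parametric Markov decision process (MDP). Sobel [15] and Chung [3] study the corresponding trade-off. Xia and Ma [17] give a global algorithm for the penalized problem, with an iteration bound proportional to the number of pure policies. Brázdil et al. [1] place a corresponding decision problem in NP. Mannor and Tsitsiklis [12] prove NP-hardness for a different criterion, the variance of the accumulated reward. Chen and Jin [2] discuss cost variability in preventive maintenance. To our knowledge, the form of an optimal variance constrained policy under Markovian deterioration has not been determined.

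The question is suggested by the replacement example which closes [9]. There the system moves one level at a time, so every pure policy acts as a control limit rule, and the operating reward is constant. In this paper, we allow jumps and several operating rewards.

- For a monotone system, a control limit rule is optimal as long as the optimal mean is at least the midpoint of the two largest operating rewards (Theorem 1).
- If a failure costs more than a preventive replacement, the structure can disappear completely just below that midpoint. Half of all pure policies of one monotone system can be uniquely optimal in turn, and the optimal mean can have exponentially many jumps (Theorem 2).
- The reward structure of [9] is one of only two which are solvable in polynomial time, unless P = NP (Theorem 3).

Several ideas are borrowed. Lemma 1 is the retirement argument for the Gittins index (Whittle [16]) combined with Derman's monotonicity argument. Exponentially long parametric paths are known for linear programs (Murty [13], Gärtner et al. [7]) and for linear programs of general MDPs (Kaul and Végh [8]). Pardalos and Vavasis [14] force 0–1 values by a linear function minus the square of a linear function, and perturb it to encode a graph. In our setting, the polytope must come from a monotone system whose only choice is to operate or replace. The two linear functions must also be the first two moments of a reward with prescribed values. We meet these requirements by choosing the transition probabilities so that each decision to operate acts on the mean as an inversion.

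Section 2 gives the model and section 3 treats control limit rules. Sections 4 and 5 construct and analyze the monotone examples, and section 6 gives the classification. Section 7 contains a four-state example.

## 2. Replacement problem with randomized policies

The states are $0,1,\ldots,m$, where $m\ge2$. State $0$ is new, $1,\ldots,m-1$ are deterioration states, and $m$ is failed.

If the system is operated in state $i<m$, it moves to $j\ge i$ with probability $p_{ij}$, where $p_{ii}<1$. It also earns a reward with distribution $H_i$ on a finite set $W$. For instance, $W$ may consist of the values of a good and a defective item. We write $f_i=p_{im}$.

In state $0$ the system is operated. In a deterioration state it may instead be replaced, with reward $b$. In state $m$ it must be replaced, with reward $c$. A replacement takes one period and leads to state $0$. Throughout,
$$\min W>b\ge c\ge0 .$$
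The example of [9] has $W=\{13\}$, $b=3$, $c=0$. If $|W|\ge2$, we let $u>w$ be the two largest elements of $W$.

Policies are randomized and stationary. We let $g$, $G$ and $\sigma=G-g^2$ denote the mean, the square mean and the variance of the reward of one period in the steady state. Problem $P_V$ is to maximize $g$ subject to $\sigma\le V$. When it is feasible, $\varphi(V)$ denotes its optimal value.

A pure policy is identified with the set $S\subseteq\{1,\ldots,m-1\}$ of deterioration states in which it operates. A *control limit rule* operates below some deterioration state, replaces above it, and may randomize at it. We use the following conditions, where $i=0,\ldots,m-1$.

- **(A)** For each $k$, $\sum_{j\ge k}p_{ij}$ is nondecreasing in $i$.
- **(B)** $H_i$ is stochastically nonincreasing in $i$.
- **(B′)** The mean of $H_i$ is nonincreasing in $i$.

A cycle starts in state $0$ and ends with a replacement period. Let $x_i$ and $y_i$ be the expected numbers of operations and replacements in state $i$ during a cycle. Then $x_0=1/(1-p_{00})$ and
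$$(1-p_{ii})x_i+y_i=\sum_{j<i}x_jp_{ji},\qquad x_i,y_i\ge0,\qquad i=1,\ldots,m-1. \tag{2.1}$$
Conversely, every solution arises from the policy which operates in state $i$ with probability $x_i/(x_i+y_i)$, chosen arbitrarily if the denominator vanishes. The set $X$ of solutions $x$ is the convex hull of the solutions $x(S)$ of the pure policies (see Derman [5]).

We put $T(x)=\sum_{i=1}^{m-1}x_i$. The expected cycle length is $L=1+x_0+T(x)$, and a cycle ends in failure with probability $\sum_i x_if_i$. Hence, for any function $\psi$ of the reward $r$, the steady state expectation satisfies
$$L\,E[\psi(r)]=\psi(b)+\sum_{i=0}^{m-1}x_is_i^\psi,\qquad s_i^\psi=\int\psi\,dH_i+f_i\{\psi(c)-\psi(b)\}. \tag{2.2}$$
In particular, with $e(r)=(r,r^2)$,
$$L\,(g,G)=e(b)+\sum_{i=0}^{m-1}x_ia_i,\qquad a_i=\int e\,dH_i+f_i\{e(c)-e(b)\}. \tag{2.3}$$

Since $(L,Lg,LG)$ is affine in $x$, the set $\mathcal P$ of attainable points $(g,G)$ is the convex hull of the points of the pure policies. The function $G-g^2$ is concave, so some pure policy has minimum variance.

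## 3. Parametric stopping problem and control limit rules

We first compare policies which have the same expected cycle length. In this section, sums with no stated range run over the deterioration states.

**Lemma 1.** Let $s_1,\ldots,s_{m-1}$ be real numbers. There is a chain $S_0\subset S_1\subset\cdots\subset S_{m-1}$ with $|S_k|=k$ which has the following property. For every $x\in X$, one of the segments $[x(S_{k-1}),x(S_k)]$ contains a point $x'$ with
$$T(x')=T(x),\qquad \sum s_ix_i'\le\sum s_ix_i .$$
For rational data the chain is computable in polynomial time. If (A) holds and $s_i$ is nondecreasing, we may take $S_k=\{1,\ldots,k\}$.

**Proof:** For a real parameter $z$, put $h_m=0$ and define backwards
$$q_i=\frac{s_i-z+\sum_{j>i}p_{ij}h_j}{1-p_{ii}},\qquad h_i=\min(q_i,0).$$
By induction, $q_i$ is continuous and strictly decreasing in $z$, from $+\infty$ to $-\infty$. Let $z_i$ be its zero. Multiplying (2.1) by $h_i$ and summing gives
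$$\sum(s_i-z)x_i=x_0\sum p_{0i}h_i+\sum\{(1-p_{ii})(q_i-h_i)x_i-h_iy_i\}.$$
The terms of the last sum are nonnegative. They all vanish for any pure policy $S$ with
$$\{i\mid z_i<z\}\subseteq S\subseteq\{i\mid z_i\le z\}.$$

Order the states by $z_i$, breaking ties by state number, and let $S_k$ consist of the first $k$ states. When $z$ is the $k$-th value, the whole segment $[x(S_{k-1}),x(S_k)]$ minimizes $\sum(s_i-z)x_i$ over $X$. By induction in (2.1),
$$x(S_0)\le x(S_1)\le\cdots\le x(S_{m-1}),\qquad x(S_0)\le x\le x(S_{m-1}) \tag{3.1}$$
componentwise. Some segment therefore contains a point $x'$ with $T(x')=T(x)$. Its minimality gives the required inequality.

The function $q_i$ is piecewise linear, with break points among the $z_j$, $j>i$. The coefficients of each piece are obtained from the triangular linear system of a pure policy. Thus $z_{m-1},\ldots,z_1$ can be computed in polynomial time.

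Finally, suppose that (A) holds and $s_i$ is nondecreasing. The vector $h$ satisfies
$$h_i=\min\Big(0,\ s_i-z+\sum_{j\ge i}p_{ij}h_j\Big),\qquad h_m=0 .$$
Successive approximations from $0$ converge to it, since the matrix on the deterioration states is triangular with diagonal entries below $1$. By (A), every approximation is nondecreasing on $\{1,\ldots,m\}$. Hence $s_i-z+\sum_{j\ge i}p_{ij}h_j$ is nondecreasing in $i$. This quantity has the sign of $q_i$, so $z_i$ is nondecreasing in $i$. ∎

A point of $[x(S_{k-1}),x(S_k)]$ has $y_i=0$ on $S_{k-1}$ and $x_i=0$ outside $S_k$. It is therefore realized by randomizing in at most one state.

**Lemma 2.** Let $x$ have mean $g$ and variance $\sigma$. Suppose that $T(x')=T(x)$, and that $\sum s_i^\psi x_i'\le\sum s_i^\psi x_i$ for both $\psi(r)=-r$ and $\psi(r)=(r-g)^2$. Then $x'$ has mean $g'\ge g$ and variance $\sigma'\le\sigma$.

**Proof:** The cycle lengths agree, so (2.2) gives $g'\ge g$ and
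$$\sigma'\le E'[(r-g)^2]\le E[(r-g)^2]=\sigma. \qquad ∎$$

**Theorem 1.** Suppose that $P_V$ is feasible.

i) Let $|W|=1$. There is an ordering of the deterioration states, depending only on the $p_{ij}$, such that for all reward values and all such $V$, some optimal policy is a control limit rule in that ordering. Under (A), the natural ordering will do.

ii) Let $|W|\ge2$, and suppose that (A) and (B) hold. If $\varphi(V)\ge(u+w)/2$, then a control limit rule is optimal.

**Proof:** Let $x$ be optimal, with mean $g$.

i) Every cycle contains at least one operating period and exactly one replacement period, so $g\ge(b+c)/2$. For both functions $\psi$ of Lemma 2, $s_i^\psi$ is then a constant plus a nonnegative multiple of $f_i$. Apply Lemma 1 with $s_i=f_i$, and then Lemma 2. Under (A), $f_i$ is nondecreasing.

ii) Any two distinct elements of $W$ have sum at most $u+w\le2g$. Thus both functions $\psi$ are nonincreasing on $W$, and both satisfy $\psi(c)\ge\psi(b)$. By (A) and (B), both sequences $s_i^\psi$ are nondecreasing, so Lemma 1 gives the chain $S_k=\{1,\ldots,k\}$ for both. By (3.1), the broken line through the points $x(S_k)$ has only one point $x'$ with $T(x')=T(x)$. Lemma 2 applies to this point. ∎

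## 4. Construction of a deterioration system

In this section and the next, we assume one of the following cases.

- **Case I.** $|W|\ge2$ and $b>c$. We fix any $g_*$ with $w<g_*<(u+w)/2$.
- **Case II.** $|W|\ge3$ and $b=c$. We let $g_*$ be the average of three distinct elements of $W$.

We construct a system with $m=n+2$, where $n\ge1$. The states $1,\ldots,n$ carry the decisions of interest, and state $n+1$ serves to secure (A). For a number $V_*$ chosen below and a small $\varepsilon\ge0$, we put
$$Q(\mu,M)=M-\mu^2-V_*-\varepsilon(\mu-g_*),\qquad a_*=(g_*,\,g_*^2+V_*).$$
Thus $Q(a_*)=0$, and every policy satisfies
$$Q(g,G)=\sigma-V_*-\varepsilon(g-g_*). \tag{4.1}$$

We first choose the rewards and the failure probabilities.

**Lemma 3.** There are an integer $t\ge2$, numbers $V_*$ and $\delta_0>0$, and a point $a^+=(\mu^+,M^+)$, depending only on $W,b,c,g_*$, with the following property. Let
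$$0<\delta\le\delta_0,\qquad 0\le\varepsilon\le\delta,\qquad 0<\chi<1,\qquad 0<\alpha_1<\cdots<\alpha_n\le\delta .$$
Then
$$Q(a^+)>\delta^2,\qquad g_*-\mu^+>2(t+3)\delta. \tag{4.2}$$
Moreover, there are distributions $H_0,\ldots,H_{n+1}$ and numbers $0=f_0\le f_1\le\cdots\le f_n\le1/2$, $f_{n+1}=1$, for which the points of (2.3) satisfy
$$\begin{aligned}
&e(b)+ta_0=(t+1)a_*,\qquad a_{n+1}=a^+,\\
&a_i=a_*-\big(\alpha_i,\ (2g_*+\varepsilon)\alpha_i-\chi\alpha_i^2\big),\qquad i=1,\ldots,n.
\end{aligned} \tag{4.3}$$
Condition (B′) holds, and in Case I so does (B). For rational data, the constants can be taken rational, and the $H_i$ and $f_i$ are computable in polynomial time.

**Proof:** *Case I.* Let $H_i$ give probability $v_i$ to $w$ and $1-v_i$ to $u$. Then $a_i=a(v_i,f_i)$, where
$$a(v,f)=e(u)-v(u-w)(1,\,u+w)-f(b-c)(1,\,b+c).$$
Put $\Delta=u+w-b-c$. Substitution shows that $e(b)=a(\omega,\kappa)$ with
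$$\omega=\frac{(u-b)(u-c)}{(u-w)\Delta}=1+\frac{(w-b)(w-c)}{(u-w)\Delta}>1,\qquad \kappa=\frac{(u-b)(w-b)}{(b-c)\Delta}>0 .$$
Define
$$f_*=\frac{\kappa}{t+1},\qquad v_*=\frac{u-g_*-f_*(b-c)}{u-w},\qquad v_0=\frac{(t+1)v_*-\omega}{t}.$$
As $t\to\infty$, both $v_0$ and $v_*$ tend to $(u-g_*)/(u-w)\in(0,1)$. Also $v_*-v_0=(\omega-v_*)/t$. We fix $t\ge2$ so large that $0<v_0<v_*<1$ and $f_*<1/2$, and define $V_*$ by $a_*=a(v_*,f_*)$. Since $a(v,f)$ is affine, the first equation of (4.3) holds.

Put $d=(1-f_*)(b-c)$. The point $a(v_*,1)$ has first coordinate $g_*-d$. For $\varepsilon=0$,
$$Q(a(v_*,1))=d(2g_*-b-c-d)>0,$$
because $d<b-c$ and $g_*>b$. Choose $v_{n+1}\in(v_*,1)$ so close to $v_*$ that this inequality persists, and put $a^+=a(v_{n+1},1)$. Then (4.2) holds for small $\delta_0$.

The equations for $a_1,\ldots,a_n$ are solved by
$$v_i=v_*+\frac{(2g_*+\varepsilon-b-c)\alpha_i-\chi\alpha_i^2}{(u-w)\Delta},\qquad
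f_i=f_*+\frac{(u+w-2g_*-\varepsilon)\alpha_i+\chi\alpha_i^2}{(b-c)\Delta}.$$
Since $b+c<2g_*<u+w$, both expressions increase with $\alpha_i$ on $[0,\delta_0]$ when $\delta_0$ is small. Taking $\delta_0$ smaller if necessary gives $v_n<v_{n+1}$ and $f_n\le1/2$. This proves (B).

*Case II.* The three chosen rewards give a nondegenerate triangle with vertices $e(r)$, and each point of it equals $\int e\,dH$ for a distribution $H$ on $W$. Let $a_*$ be its centroid, which defines $V_*$.

Choose $t\ge2$ so that $a_0=a_*+(a_*-e(b))/t$ lies in the triangle. Choose $\tau\in(0,g_*)$ so that $a^+=a_*-(\tau,0)$ also lies in it. For $\varepsilon=0$, we have $Q(a^+)=2g_*\tau-\tau^2>0$.

For small $\delta_0$, (4.2) holds and all the points $a_i$ of (4.3) lie in the triangle. Their first coordinates decrease with $i$, which is (B′). Since $b=c$, the $f_i$ do not enter (2.3), and we take $f_0=\cdots=f_n=0$.

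The assertion on rational data follows from these formulae. ∎

We now fix $\delta\le\delta_0$ and put
$$K=100tn^2,\qquad \alpha_i=\delta K^{i-n},\qquad \lambda_i=(1-2/K)^2\alpha_i^2,$$
$$\eta=(1-2/K)^{-2}-1,\qquad \zeta=(t+1)\eta,\qquad \Lambda=(1+\eta)^{n+1}.$$
We apply Lemma 3 with $1-\chi=(1-2/K)^2$. Then
$$Q(a_i)=-\lambda_i,\qquad \alpha_i^2-\lambda_i=\eta\lambda_i,\qquad i=1,\ldots,n. \tag{4.4}$$
From $\eta=(4K-4)/(K-2)^2\le5/K$, we obtain
$$n\eta\le\frac1{40},\qquad \Lambda-1\le2(n+1)\eta\le\frac1{10n},\qquad n\zeta\Lambda\le\frac15 . \tag{4.5}$$

For $1\le j<i\le n$, define
$$B_{ji}=(\alpha_i-\alpha_j)^2-\lambda_i-\lambda_j .$$
The transition probabilities also involve numbers $\Gamma_{ji}\in\{0,1\}$ and $\gamma\in\{0,\eta\lambda_1\}$. Until section 6, only $\gamma=0$ is needed. We put
$$p_{00}=1-\frac1t,\qquad p_{0i}=\frac{\zeta}{t}\Big(1+\frac{\gamma}{\lambda_i}\Big)\quad(1\le i\le n),$$
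$$p_{ji}=\frac{B_{ji}-\gamma\Gamma_{ji}}{\lambda_i}\quad(1\le j<i\le n). \tag{4.6}$$
Further, $p_{jj}=0$ for $j\ge1$, and $p_{jm}=f_j$ for all $j<m$. In each of the rows $0,\ldots,n$, the remaining probability is given to state $n+1$.

**Lemma 4.** These numbers are transition probabilities satisfying (A). We have $p_{0i}>0$ for $1\le i\le n$, and $tp_{0,n+1}\ge4/5$. Under every policy,
$$\zeta\le x_i+y_i\le\zeta\Lambda,\qquad i=1,\ldots,n. \tag{4.7}$$

**Proof:** For $j<i$ we have $\sqrt{\lambda_i}\le\alpha_i-2\alpha_j$ and $\lambda_j\le\alpha_j^2$. Hence
$$B_{ji}\ge\alpha_j(2\alpha_i-4\alpha_j)\ge\alpha_1^2\ge\gamma .$$
Also $B_{ji}\le\alpha_i^2-\lambda_i=\eta\lambda_i$. For $j+1<i$,
$$B_{ji}-B_{j+1,i}\ge(\alpha_{j+1}-\alpha_j)(2\alpha_i-\alpha_j-\alpha_{j+1})\ge\alpha_1^2\ge\gamma .$$
Therefore $0\le p_{ji}\le\eta$, and $p_{ji}$ is nonincreasing in $j$ for $1\le j<i\le n$.

Next, $\zeta\le tp_{0i}\le\zeta(1+\eta)$. By (4.5), $tp_{0,n+1}\ge4/5$, and $p_{j,n+1}\ge1/2-n\eta>0$ for $1\le j\le n$.

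For $k=m$, condition (A) is the monotonicity of the $f_j$. Let $1\le k\le n+1$. The tail sum of row $0$ is at most $1/t\le1/2$. That of row $j\ge1$ is
$$1-\sum_{j<i<k}p_{ji}\ge1/2,$$
and this is nondecreasing in $j$. Thus (A) holds.

Finally, $x_0=t$, and (2.1) gives
$$\zeta\le x_i+y_i\le\zeta(1+\eta)+\eta\sum_{1\le j<i}x_j .$$
Induction yields $x_i+y_i\le\zeta(1+\eta)^i$, which proves (4.7). ∎

The reason for the choice (4.6) is the following identity.

**Lemma 5.** Under every policy,
$$L^2Q(g,G)=\sum_{i=1}^n\lambda_ix_iy_i+Cx_{n+1}-\gamma\Psi, \tag{4.8}$$
where $C>0$ may depend on the policy, and
$$\Psi=\zeta\sum_{i=1}^nx_i-\sum_{1\le j<i\le n}\Gamma_{ji}x_jx_i .$$

**Proof:** Let $\bar a$ be the average of points $(\mu_j,M_j)$ with weights $\nu_j\ge0$ of total $\nu>0$, and write $Q_j=Q(\mu_j,M_j)$. Since $Q$ is an affine function minus $\mu^2$,
$$\nu^2Q(\bar a)=\sum_j\nu_j^2Q_j+\sum_{j<i}\nu_j\nu_i\{(\mu_i-\mu_j)^2+Q_i+Q_j\}. \tag{4.9}$$
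By (2.3) and (4.3), $(g,G)$ is the average of $a_*,a_1,\ldots,a_{n+1}$ with weights $t+1,x_1,\ldots,x_{n+1}$, whose total is $L$.

The terms of (4.9) which contain $x_{n+1}$ add up to $Cx_{n+1}$ with $C>0$, because $Q(a^+)>\delta^2\ge\lambda_j$. By (4.4), the other terms add up to
$$\sum_{i=1}^nx_i\Big\{\zeta\lambda_i+\sum_{1\le j<i}B_{ji}x_j-\lambda_ix_i\Big\}.$$
On the other hand, (2.1) and (4.6) give
$$\lambda_i(x_i+y_i)=\zeta\lambda_i+\zeta\gamma+\sum_{1\le j<i}(B_{ji}-\gamma\Gamma_{ji})x_j .$$
Substitution proves (4.8). ∎

## 5. Optimal policies below the threshold

In this section $\gamma=0$. By Lemma 4, every deterioration state is visited with positive probability. Thus Lemma 5 gives
$$Q(g,G)\ge0,\quad\text{with equality exactly for the pure policies } S\subseteq\{1,\ldots,n\}. \tag{5.1}$$
For these policies, we write $g_S$ for the mean. By (4.1), the variance is
$$V_S=V_*+\varepsilon(g_S-g_*).$$

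**Lemma 6.** The $2^n$ means $g_S$ are distinct, do not depend on $\varepsilon$, and lie in $(g_*-\delta,g_*]$. Every pure policy which operates in state $n+1$ has mean less than $g_*-\delta$.

**Proof:** Fix $S\subseteq\{1,\ldots,n\}$, let $x=x(S)$, and put
$$L_i=t+1+\sum_{j=1}^ix_j,\qquad \xi_i=\frac1{L_i}\sum_{j=1}^ix_j\alpha_j,\qquad i=0,\ldots,n.$$
The policy $S\cap\{1,\ldots,i\}$ has cycle length $L_i$ and mean $g_*-\xi_i$. These numbers do not involve $\varepsilon$. We have $\xi_0=0$, and $0\le\xi_i<\alpha_i$ for $i\ge1$. In particular,
$$\xi_{i-1}<\beta_i,\qquad\text{where }\ \beta_i=2\alpha_i/K=\alpha_i-\sqrt{\lambda_i}.$$

If $i\notin S$, then $\xi_i=\xi_{i-1}<\beta_i$. Let $i\in S$, so that $x_i>0$. Apply (4.9) to two points: that of $S\cap\{1,\ldots,i-1\}$ with weight $L_{i-1}$, and $a_i$ with weight $x_i$. By (5.1), $Q$ vanishes at the first point and at the average. Hence
$$\lambda_ix_i=L_{i-1}\{(\alpha_i-\xi_{i-1})^2-\lambda_i\},$$
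that is, $\lambda_iL_i=L_{i-1}(\alpha_i-\xi_{i-1})^2$. By definition, $L_i(\alpha_i-\xi_i)=L_{i-1}(\alpha_i-\xi_{i-1})$. It follows that
$$(\alpha_i-\xi_i)(\alpha_i-\xi_{i-1})=\lambda_i . \tag{5.2}$$

This is the inversion with center $\alpha_i$ which fixes $\beta_i$, and it gives $\xi_i>\beta_i$. Thus $\xi_i$ determines whether $i\in S$, and then determines $\xi_{i-1}$. Consequently $g_S=g_*-\xi_n$ determines $S$.

If a pure policy operates in state $n+1$, then $4/5\le x_{n+1}\le1$. Also $L\le t+3$, by (4.5) and (4.7). Hence (4.2) gives
$$g_*-g\ge x_{n+1}(g_*-\mu^+)/L>\delta. \qquad ∎$$

Since the inversion (5.2) reverses order, the sets $S$, listed by decreasing mean, form the reflected binary Gray code.

We now choose $\varepsilon\in(0,\delta]$ smaller than every gap between two of the means $g_S$.

**Lemma 7.** For each $S\subseteq\{1,\ldots,n\}$, $S$ is the unique optimal policy of $P_{V_S}$. If $g_{S'}<g_S$ are consecutive among the $2^n$ means, then
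$$\varphi(V)<g_{S'}+\varepsilon<g_S\qquad\text{for } V_{S'}\le V<V_S .$$

**Proof:** By (4.1), every policy satisfies
$$\sigma-V_S=Q(g,G)+\varepsilon(g-g_S). \tag{5.3}$$
If $\sigma\le V_S$, then (5.1) gives $g\le g_S$. Equality forces $Q=0$, and then the policy is $S$ by Lemma 6.

For the second assertion, consider
$$Q(g,G)+(g-g_{S'})(g-g_S).$$
This function is affine in $(g,G)$. It is nonnegative at every pure policy, since $Q\ge0$ and no pure policy has its mean strictly between $g_{S'}$ and $g_S$. It is therefore nonnegative on $\mathcal P$, and (5.3) gives
$$\sigma-V_S\ge(g_S-g)(g-g_{S'}-\varepsilon).$$
If $\sigma<V_S$, then $g<g_S$ by (5.1) and (5.3). Hence $g<g_{S'}+\varepsilon$. ∎

The method of [9] lists pure policies $A_0,\ldots,A_N$ such that, for each $\theta\ge0$, one of them minimizes $\theta G-g$. In our system,
$$G-(2g_S+\varepsilon)g=Q(g,G)+(g-g_S)^2+\text{constant}.$$
Thus $S$ is the unique minimizer for $\theta=1/(2g_S+\varepsilon)$. We have proved the following theorem.

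**Theorem 2.** Suppose that $|W|\ge2$ and $b>c$, or that $|W|\ge3$ and $b=c$. For every $n\ge1$, there is a system with $n+1$ deterioration states which satisfies (A) and (B′), and also (B) if $b>c$, such that:

i) Every $S\subseteq\{1,\ldots,n\}$ is the unique optimal policy of $P_V$ for some $V=V_S$.

ii) The optimal value $\varphi$ has at least $2^n-1$ discontinuities.

iii) The parametric sequence $A_0,\ldots,A_N$ contains all these $2^n$ policies.

iv) If $b>c$, all the values $\varphi(V_S)$ can be placed in any prescribed open subinterval of $(w,(u+w)/2)$.

For $n\ge2$, the policy $S=\{2\}$ is not a control limit rule. Hence, for every $W$ with $|W|\ge2$ and every $b>c$, the threshold $(u+w)/2$ in Theorem 1 cannot be lowered. Part i) also shows that no other ordering of the states restores the control limit form for all $V$.

## 6. Classification of the reward structures

We now fix rational $W,b,c$. The input consists of rational $p_{ij}$, $H_i$ and $V$, written in binary.

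**Lemma 8.** Suppose that $|W|=1$, or that $|W|=2$ and $b=c$. Then $\mathcal P$ is the convex hull of the points of at most $2m-2$ pure policies, which can be found in polynomial time.

**Proof:** In both cases $a_i=a+s_ia'$ for fixed vectors $a,a'$. We take $s_i=f_i$ in the first case and $s_i=H_i(\{w\})$ in the second. By (2.3), $(L,Lg,LG)$ is an affine function of the pair $(T(x),\sum_{i\ge1}s_ix_i)$.

Apply Lemma 1 to $s$ and to $-s$. For every $x$, this pair lies between two pairs with the same value of $T$, one from a segment of each chain. Hence $(g,G)$ lies in the convex hull of the points of the two chains. Each chain has $m$ members, and their first and last members coincide. ∎

If $G$ is lowered while $g$ is kept fixed, the variance decreases. An optimal point of $P_V$ therefore lies on an edge of $\mathcal P$. Under the assumptions of Lemma 8, it is found by solving one quadratic inequality in the mixing weight for each pair of listed policies.

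For Cases I and II, we use the construction of section 4 with rational $g_*$ and with
$$\delta=\delta_0,\qquad \varepsilon=0,\qquad \gamma=\eta\lambda_1 .$$
Given a graph on $\{1,\ldots,n\}$, we put $\Gamma_{ji}=1$ exactly when $\{j,i\}$ is an edge. The system is computable in polynomial time, since $K=O(n^2)$.

**Lemma 9.** Let $1\le k\le n$ and $V=V_*-\gamma\eta^2(k-1/2)$. Then $P_V$ is feasible if and only if the graph has an independent set of size $k$.

**Proof:** It suffices to consider pure policies, since one of them minimizes the variance. For these, (4.8) becomes
$$L^2(\sigma-V_*)=Cx_{n+1}-\gamma\Psi .$$

Let $S$ be an independent set of size $k$, and use the policy $S$. Then $x_{n+1}=0$, and $\Psi\ge\zeta^2k$ by (4.7). Also,
$$L\le(t+1)(1+n\eta\Lambda)\le(t+1)\Lambda,$$
because $\Lambda\le1+1/n$ and $\Lambda\ge1+(n+1)\eta$. By (4.5), $k(1-\Lambda^{-2})\le2n(\Lambda-1)<1/2$. Therefore
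$$\sigma-V_*\le-\gamma\eta^2k/\Lambda^2<-\gamma\eta^2(k-1/2).$$

Conversely, suppose that there is no independent set of size $k$. Take any pure policy. Let $S$ be its operating set within $\{1,\ldots,n\}$, and let $\Gamma(S)$ be the number of edges inside $S$. Deleting one end of each such edge leaves an independent set, so $|S|-\Gamma(S)\le k-1$. By (4.5) and (4.7),
$$\Psi\le\zeta^2\{\Lambda|S|-\Gamma(S)\}\le\zeta^2(k-9/10).$$
Since $L\ge t+1$, we obtain $\sigma\ge V_*-\gamma\eta^2(k-9/10)>V$. ∎

The independent set problem is NP-complete [6]. Feasibility of $P_V$ belongs to NP, since a pure policy of variance at most $V$ is a certificate which can be checked from (2.1) and (2.3). This completes the classification.

**Theorem 3.** Fix rational rewards with $\min W>b\ge c\ge0$.

i) If $|W|=1$, or if $|W|=2$ and $b=c$, then $P_V$ is solvable in polynomial time, without assuming (A) or (B). The optimal mixing weight is rational or a quadratic irrational.

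ii) In every other case, it is NP-complete to decide whether $P_V$ is feasible. This remains true for systems which satisfy (A) and (B′), and, if $b>c$, for systems which satisfy (A) and (B).

Thus a two-valued operating reward and an extra cost of failure are each tractable alone, but not together unless P = NP. Theorems 2 and 3 concern exact optimality. The jumps of $\varphi$ are small and the probabilities have polynomially many digits, and we do not claim strong NP-hardness.

## 7. A four-state example

We keep the four states and the rewards $u=13$, $b=3$, $c=0$ of the example in [9], and add a reduced operating reward $w=5$. It occurs with probabilities $0.5$, $0.7$ and $1$ in states $0$, $1$ and $2$. The nonzero transition probabilities under operation are
$$p_{00}=0.8,\quad p_{01}=p_{02}=0.1,\quad p_{11}=0.9,\quad p_{13}=0.1,\quad p_{22}=0.8,\quad p_{23}=0.2 .$$
Conditions (A) and (B) hold, and
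$$a_0=(9,97),\qquad a_1=(7.1,\,67.3),\qquad a_2=(4.4,\,23.2).$$
We have $x_0=5$. Operation in state $1$ gives $x_1=5$, and operation in state $2$ gives $x_2=2.5$. Equation (2.3) yields the following values.

| $S$ | $g$ | $G$ | $\sigma$ |
|---|---|---|---|
| $\emptyset$ | $8$ | $247/3$ | $55/3\approx18.333$ |
| $\{1\}$ | $167/22$ | $151/2$ | $8653/484\approx17.878$ |
| $\{1,2\}$ | $7$ | $1777/27$ | $454/27\approx16.815$ |
| $\{2\}$ | $118/17$ | $1104/17$ | $4844/289\approx16.761$ |

All the means are below the threshold $(u+w)/2=9$. The parametric MDP passes through the four policies in the order of the table, with
$$\theta_1=27/451,\qquad\theta_2=351/5753,\qquad\theta_3=27/401 .$$
The variance decreases along this list and is concave on each edge of $\mathcal P$. Hence each of the four policies is the unique optimum when $V$ equals its variance.

The control limit rules fill the two segments joining the first three policies, so their variances are at least $454/27$. For
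$$4844/289\le V<454/27,$$
the problem is therefore feasible, but no control limit rule is. At the left end of this interval, the only feasible policy replaces the slightly deteriorated system and keeps the badly deteriorated one.
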